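# A 0.377 Barrier for Non-monotone Robust DR-submodular Maximization When Only the Minimum Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Lian, Wang, Xu and Zhao (2024) maximize an average of minima of monotone DR-submodular functions by treating each minimum as a black-box up-concave function. Their ratio approaches the optimal $1-e^{-1}$, so this reduction loses nothing. We show that it has a substantial cost once monotonicity is dropped.

We construct a minimum of a constant number of smooth, non-negative DR-submodular functions on $[0,1]^d$. Under a cardinality constraint, every randomized algorithm that observes only the minimum needs $e^{\Omega(d)}$ queries to reach the ratio $0.3769$, even if it may exceed the budget by a fixed factor. The same bound holds for smooth non-negative up-concave functions with gradient queries. This separates up-concavity from DR-submodularity, for which the ratio $2\sqrt3-3>0.464$ is known.

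The bound is nearly tight. For averages of minima of non-negative Lipschitz $C^1$ DR-submodular functions over a down-closed convex set, our algorithm **WS-ZOSA** reaches $0.3723\,\mathrm{OPT}-\epsilon$ in expectation. It reaches $0.3764\,\mathrm{OPT}-\epsilon$ if the feasible set may be scaled by $4/3$. It uses $\mathcal O(d\epsilon^{-2})$ minimum values when the Lipschitz constant times the diameter is bounded.

**Keywords:** DR-submodular optimization, up-concave function, robust optimization, zeroth-order oracle, lower bound

## 1. Introduction

Continuous submodular models are used in budget allocation, data summarization and security games (Bian et al., 2017; Wilder, 2018). When the model is uncertain, one often optimizes against the worst of several scenarios. Lian et al. (2024) formulate this task as

$$\max_{\mathbf x\in\mathcal X}\ f(\mathbf x):=\frac1N\sum_{t=1}^N f_t(\mathbf x),\qquad f_t(\mathbf x):=\min_{i\in[M]}f_{i,t}(\mathbf x),\tag{1}$$

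where the *pieces* $f_{i,t}$ are monotone, non-negative and DR-submodular. Their Algorithm 2 evaluates the pieces and keeps only the smallest value. The minimum need not be DR-submodular. It is, however, up-concave, and that suffices for their algorithm NZOSA to guarantee

$$\mathbb E[f(\mathbf x_{\rm output})]\ge\gamma\,\mathrm{OPT}-\epsilon\tag{2}$$

with $\gamma$ arbitrarily close to $1-e^{-1}$. This ratio is optimal already for $M=N=1$ (Vondrák, 2013).

We ask how far this reduction can be taken, and study (1) without monotonicity. Throughout, the pieces $f_{i,t}:[0,1]^d\to\mathbb R_+$ are continuously differentiable, $L_0$-Lipschitz and DR-submodular. The set $\mathcal X\subseteq[0,1]^d$ is non-empty, compact, convex and down-closed.

There is reason to expect the reduction to remain free. The ratio $1/e$ of measured continuous greedy (Feldman et al., 2011) uses only up-concavity, and Pedramfar and Aggarwal (2024) extend several other DR-submodular guarantees to up-concave functions. The best ratio known for a single piece, however, is much larger than $1/e$: Aggarwal and Du (2026) attain $2\sqrt3-3$. We prove that most of this improvement is lost when only the minimum is observed.

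Our proofs rest on two observations. First, a hard instance must conceal its optimizer at every point that an algorithm is likely to query. In a minimum, each piece has to do so only where it is the smallest. We can therefore build a separate polynomial for each such point and take the lower envelope. Second, the value and gradient of a minimum at a point of differentiability belong to one DR-submodular piece. Any inequality that uses only this information survives the minimum. We find such an inequality that improves on $1/e$.

### 1.1 Contributions

Let
$$\bar\gamma:=\tfrac{16}{27}\,e^{-391/864}=0.37689\ldots$$
Table 1 compares the following results with earlier work.

- For (1) under a cardinality constraint, any fixed ratio above $\bar\gamma$ requires exponentially many queries to the minimum (Theorem 10). Here $N=1$ and $M$ is independent of $d$. The oracle may also reveal the minimizing indices and all derivatives of the minimum.
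- The same bound holds for smooth non-negative up-concave functions (Corollary 11). To our knowledge, the earlier bounds for this class over down-closed sets were those inherited from DR-submodular functions. Such bounds cannot fall below $0.464$.
- Using minimum values alone, **WS-ZOSA** attains the ratio $0.3723$ for (1). If its output may lie in $\frac43\mathcal X$, it attains $0.3764$ (Corollary 16). In that relaxed setting, the optimal ratio is determined to within $0.0005$.

| Objective | Oracle | Output set | Attainable | Unattainable |
|---|---|---|---|---|
| DR-submodular | value, gradient | $\mathcal X$ | $0.4641$ (Aggarwal and Du, 2026) | $0.4705$ (Aggarwal and Lu, 2026) |
| smooth up-concave | value, gradient | $\mathcal X$ | $1/e$ (known; Remark 17) | **0.3769** |
| problem (1) | minimum | $\mathcal X$ | **0.3723** | **0.3769** |
| problem (1) | minimum | $\frac43\mathcal X\cap[0,1]^d$ | **0.3764** | **0.3769** |

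Table 1: Ratios in (2) with polynomially many queries, for non-negative non-monotone objectives over down-closed convex sets. OPT is always taken over $\mathcal X$. Bold entries are new.

### 1.2 Related Work

**Non-monotone submodular maximization.** The ratio $1/e$ (Feldman et al., 2011; Bian et al., 2017) was raised to $0.372$ by Ene and Nguyen (2016), and to $0.385$ and $0.401$ by Buchbinder and Feldman (2019, 2024). Aggarwal and Lu (2026) then obtained $4/9$, and Aggarwal and Du (2026) obtained $2\sqrt3-3$. By Corollary 11, none of the last four ratios extends to up-concave functions.

**Query lower bounds.** Hiding a random subset behind a symmetric function is a standard method (Feige et al., 2011; Vondrák, 2013). It gives the bound $0.478$ of Oveis Gharan and Vondrák (2011) and the bound of about $0.4704$ of Aggarwal and Lu (2026). We take the logarithmic cutoff and its concave correction from Vondrák (2013). Our layout of two coordinate blocks resembles that of Oveis Gharan and Vondrák. The new ingredient is the family of pieces, each of which is symmetric only near one point.

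**Robust and up-concave maximization.** Wilder (2018), Lee et al. (2022) and Lian et al. (2024) treat monotone robust problems through up-concavity. For non-monotone set functions, the robust problem admits no polynomial-time approximation unless P = NP (Torrico et al., arXiv:1710.04740, Section 2.4). That result depends on integrality and does not apply to (1). Our algorithm uses the reduction to linear optimization of Pedramfar and Aggarwal (2024), and it starts the exponential path of Lu et al. (2026) from a new point.

### 1.3 Application Examples

**Robust allocation with a price.** Subtracting a linear cost from monotone DR-submodular returns gives pieces as in (1), provided the net returns are non-negative. Every instance of (1) has this form, since adding $L_0\sum_j\mathbf x_j$ makes all pieces monotone. Our lower bound thus concerns the model of Lian et al. (2024) with a known uniform price attached.

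**Worst-case summarization.** The summarization utility discussed by Lian et al. (2024) subtracts a quadratic redundancy penalty, so it need not be monotone. If it is non-negative for each of several similarity matrices and is continuously differentiable, the worst case over these matrices is an instance of (1).

### 1.4 Organization

Section 2 defines the oracles and the gradient estimator. Section 3 proves the lower bounds, Section 4 analyzes **WS-ZOSA**, and Section 5 concludes. Two lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Notations and Definitions

Inequalities and scalar functions act on vectors coordinate-wise, and $\odot$ is the coordinate-wise product. Norms are Euclidean. The set $\mathcal X$ is *down-closed* if $\mathbf 0\le\mathbf y\le\mathbf x\in\mathcal X$ implies $\mathbf y\in\mathcal X$. We let $D>0$ bound its diameter and write $\mathrm{OPT}=f(\mathbf x^*)=\max_{\mathcal X}f$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

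**Definition 1. (DR-submodular function)** A $C^1$ function $F$ on $[0,1]^d$ is DR-submodular if $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. For a $C^2$ function, this says that all second partial derivatives are non-positive.

**Definition 2. (Up-concave function)** A function on $[0,1]^d$ is up-concave if it is concave on every segment whose endpoints satisfy $\mathbf x\le\mathbf y$.

DR-submodular functions are up-concave (Bian et al., 2017). Minima and averages preserve up-concavity.

**Definition 3. (Oracles)** Given $t\in[N]$ and any $\mathbf x\in[0,1]^d$, the *minimum oracle* returns $f_t(\mathbf x)$. The *local minimum oracle* also returns the set of minimizing indices and the germ of $f_t$ at $\mathbf x$. The germ determines every derivative and generalized gradient of $f_t$ there.

Our lower bound allows the second oracle. Our algorithm, like NZOSA, needs only the first.

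### 2.2 Zeroth-order Gradient Estimation

We contract the cube before smoothing, as in Aggarwal and Lu (2026), so that all queries stay inside it. For $u\in(0,1/4]$, let $\iota(\mathbf x)=(1-2u)\mathbf x+u\mathbf 1$ and define

$$f_u(\mathbf x):=\mathbb E\,f(\iota(\mathbf x)+u\mathbf v),\qquad \hat{\mathbf g}(\mathbf x):=\frac{(1-2u)d}{2u}\big[f_t(\iota(\mathbf x)+u\boldsymbol\xi)-f_t(\iota(\mathbf x)-u\boldsymbol\xi)\big]\boldsymbol\xi .$$

Here $\mathbf v$, $\boldsymbol\xi$ and $t$ are independent and uniform on the unit ball, the unit sphere and $[N]$, respectively.

**Lemma 4.** *Suppose that every $f_t$ is $L_0$-Lipschitz. Then $f_u$ is $C^1$, and on $[0,1]^d$,*

*(i) $|f_u-f|\le2L_0u\sqrt d$ and $\nabla f_u(\mathbf x)=(1-2u)\,\mathbb E\,\nabla f(\iota(\mathbf x)+u\mathbf v)$;*

*(ii) $\mathbb E\,\hat{\mathbf g}(\mathbf x)=\nabla f_u(\mathbf x)$ and $\mathbb E\|\hat{\mathbf g}(\mathbf x)\|^2\le G^2:=16\sqrt{2\pi}\,dL_0^2$.*

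The first bound follows from $\|\iota(\mathbf x)-\mathbf x\|\le u\sqrt d$. The rest is the standard result on ball smoothing (Lin et al., 2022; see Lian et al., 2024, Lemmas 4 and 5 and Appendix A.3). It is applied at $\iota(\mathbf x)$ to a Lipschitz extension of $f_t$.

## 3. Lower Bounds for Robust and Up-concave Maximization

The hard instance depends mainly on four averages $a,b,c,w$ of coordinates. The averages $a$ and $w$ are taken over two known blocks, while $b$ and $c$ are taken over small hidden subsets of these blocks. An algorithm will only find points with $b\approx a$ and $c\approx w$, and the budget forces $w\approx0$. The objective at such points will be about $g(a)\le\bar\gamma$. It will be at least about $1$ at a feasible point with $(a,b,c)\approx(1,0,1)$.

### 3.1 A Concave Profile and Its Supporting Polynomials

Let $\mu=27/32$. Define $g\in C^2[0,1]$ by $g(0)=0$, $g'(0)=\mu+8/27$ and

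$$-g''(z)=\begin{cases}2\mu,&0\le z\le 11/27,\\ 1/(1-z),&11/27\le z\le2/3,\\ 3,&2/3\le z\le1.\end{cases}$$

Write $\ell_z(a)=g(z)+g'(z)(a-z)$ for the tangent line at $z$. The next lemma is proved in Appendix A.

**Lemma 5.** *For all $a,z\in[0,1]$, the following statements hold.*

*(i) $g(a)\ge0$ and $\mu(a-z)^2\le\ell_z(a)-g(a)\le\frac32(a-z)^2$.*

*(ii) $\ell_z(1)\ge1-z$.*

*(iii) If $g'(z)>\mu(1-z)$, then $z<11/27$, $\ g'(z)-\mu(1-z)\le 8/27$, and*
$$\frac{g(z)}{1-z}+(1-z)\big(g'(z)+\mu z\big)\ge1.$$

*(iv) The maximum of $g$ is $\bar\gamma$, and it is attained at $z^*=1-\bar\gamma$.*

For $z\le z^*$, set
$$m=\min\Big\{\mu,\frac{g'(z)}{1-z}\Big\},\qquad \nu=\frac{g(z)}{1-z},\qquad \beta=g'(z)-m(1-z).$$
For $z>z^*$, set $m=\beta=0$ and $\nu=1$. In both cases, Lemma 5 gives $0\le\beta\le m\le\mu$ and $0\le\nu\le1$. Define the multilinear polynomial

$$\Phi_z(a,b,c):=\ell_z(a)-m(a-z)(b-z)-c\,\big[\nu(b-z)+\beta b(a-z)\big].\tag{3}$$

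Its derivatives in the hidden variables $b$ and $c$ vanish at $(z,z,0)$.

**Lemma 6.** *For every $z\in[0,1]$, the following statements hold.*

*(i) On $[0,1]^2\times[-1,1]$, all second partial derivatives of $\Phi_z$ are non-positive, $|\partial_b\Phi_z|\le3$, and $|\partial_c\Phi_z|\le2$.*

*(ii) $\Phi_z(a,a,c)\ge g(a)-2|c||a-z|$ for $a\in[0,1]$ and $c\in[-1,1]$.*

*(iii) $\Phi_z\ge0$ on $[0,1]^3$, and $\Phi_z(a,0,1)\ge a$ for $a\in[0,1]$.*

**Proof** (i) The pure second derivatives vanish, and the mixed ones are
$$\partial_{ab}\Phi_z=-m-c\beta,\qquad\partial_{ac}\Phi_z=-\beta b,\qquad\partial_{bc}\Phi_z=-\nu-\beta(a-z).$$
The first two are non-positive since $0\le\beta\le m$. The third equals $-1$ for $z>z^*$. For $z\le z^*$ it is non-positive because concavity gives $\beta z\le zg'(z)\le g(z)\le\nu$. The first-derivative bounds follow from $m,\nu,\beta\le1$.

(ii) We have $\Phi_z(a,a,c)=\ell_z(a)-m(a-z)^2-c(a-z)(\nu+\beta a)$. Now use Lemma 5(i).

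(iii) It suffices to prove non-negativity and $\Phi_z(1,0,1)\ge1$, because $\Phi_z$ is affine in $a$.

If $z>z^*$, then $\Phi_z=\ell_z(a)-c(b-z)$ and $\ell_z(a)\ge\ell_z(1)\ge1-z$. Both claims follow.

If $z\le z^*$, put $\sigma=m+\beta=g'(z)+mz$. Then
$$\Phi_z(a,b,0)=g(z)+(\sigma-mb)(a-z),\qquad\Phi_z(a,b,1)=(1-b)\big(\nu+\sigma(a-z)\big).$$
By (ii), the values $\Phi_z(0,0,0)=g(z)-\sigma z$ and $\Phi_z(1,1,0)$ are non-negative. So are
$$\Phi_z(0,1,0)=\Phi_z(0,0,0)+mz,\qquad \Phi_z(1,0,0)=\Phi_z(1,1,0)+m(1-z).$$
Since $\nu\ge g(z)\ge\sigma z$, we also have $\Phi_z(a,b,1)\ge0$. Multilinearity now gives $\Phi_z\ge0$ on $[0,1]^3$.

Finally, $\Phi_z(1,0,1)=\nu+\sigma(1-z)$. If $\beta>0$, then $m=\mu$, and this value is at least $1$ by Lemma 5(iii). If $\beta=0$, it equals $\ell_z(1)/(1-z)$, which is at least $1$ by Lemma 5(ii). ■

### 3.2 Construction of the Hard Instance

Queries may be infeasible, so the hidden subsets must be concealed for every value of $w$. We therefore index the pieces by $\omega=(z,\pi)\in[0,1]^2$.

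Fix $\delta\in(0,1/2]$. Let $\psi(y)=2y-y^2$, whose tangent at $z$ is
$$\psi_z(y)=\psi(y)+(y-z)^2=z^2+2(1-z)y.$$
Define

$$\begin{aligned}
\bar g(a,w)&:=g(a)+\delta+2\delta\psi(a)+\tfrac2\delta\psi(w),\\
A_\omega(a,w)&:=\ell_z(a)+\delta+2\delta\psi_z(a)+\tfrac2\delta\psi_\pi(w),\\
R_\omega(a,b,c)&:=\Phi_z(a,b,c-\pi)-\ell_z(a).
\end{aligned}$$

Thus $A_\omega$ is the tangent plane of $\bar g$ at $\omega$.

**Lemma 7.** *Let $(a,b,c,w)\in[0,1]^4$ and $\rho=\|(a,w)-\omega\|$. Then*

*(i) $\delta\rho^2\le A_\omega(a,w)-\bar g(a,w)\le2\rho^2/\delta$;*

*(ii) $A_\omega(a,w)+R_\omega(a,b,c)\ge\bar g(a,w)+\delta\rho^2-3|b-a|-2|c-w|$;*

*(iii) $A_\omega(a,w)+R_\omega(a,b,c)\ge\Phi_z(a,b,c)+\delta/2$.*

**Proof** We have
$$A_\omega-\bar g=\ell_z(a)-g(a)+2\delta(a-z)^2+\tfrac2\delta(w-\pi)^2,$$
so (i) follows from Lemma 5(i). By Lemma 6(ii),
$$A_\omega+R_\omega(a,a,w)-\bar g\ge2\delta(a-z)^2+\tfrac2\delta(w-\pi)^2-2|a-z||w-\pi|\ge\delta\rho^2.$$
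The derivative bounds in Lemma 6(i) then give (ii). They also give
$$A_\omega+R_\omega\ge\Phi_z(a,b,c)-2\pi+\delta+2\pi^2/\delta,$$
and (iii) follows from $2\pi\le\delta/2+2\pi^2/\delta$. ■

We next remove the dependence on $b$ and $c$ near the contact point. Let $r=\|(a-z,b-z,c-\pi)\|$. As a polynomial in these three differences, $R_\omega$ has degree at most three, no constant or linear term, and coefficients bounded by $1$. Hence, for an absolute constant $C_0\ge1$,
$$|R_\omega|\le C_0r^2,\qquad\|\nabla R_\omega\|\le C_0r\qquad\text{on }[0,1]^3.$$

Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\eta\in(0,1)$, let
$$r_1=\sqrt{\delta/(2C_0)},\qquad r_0=r_1e^{-1/\eta},\qquad\chi_\omega=\zeta\big(\eta\ln(r/r_1)\big),$$
with $\chi_\omega=0$ at $r=0$. Then $\chi_\omega=0$ for $r\le r_0$ and $\chi_\omega=1$ for $r\ge r_1$. Its first and second partial derivatives are $\mathcal O(\eta/r)$ and $\mathcal O(\eta/r^2)$, respectively.

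By the product rule and Lemma 6(i), there is an absolute constant $C_1\ge1$ such that, on $[0,1]^3$,

$$\text{every second partial derivative of }\chi_\omega R_\omega\text{ is at most }C_1\eta,\qquad|(1-\chi_\omega)R_\omega|\le\delta/2.\tag{4}$$

Given an integer $n\ge2$, choose
$$\eta=\frac{\delta}{2C_1n^2(n+1)^2},\qquad\tau=\frac{\delta r_0^2}{160}.$$
Let $\Omega\subset[0,1]^2$ be a finite set that has a point within distance $\delta r_0/9$ of every point of the square. These choices depend only on $\delta$ and $n$.

For $k\ge1$, split $d=n(n+1)k$ coordinates into known blocks $I_a$ and $I_w$ of sizes $nk$ and $n^2k$. Let $I_b\subset I_a$ and $I_c\subset I_w$ be hidden subsets of size $k$. For $\mathbf x\in[0,1]^d$, let $a,b,c,w$ be its averages over $I_a,I_b,I_c,I_w$, and let $\bar x$ be its average over $[d]$. The instance is

$$F_\omega(\mathbf x):=A_\omega(a,w)+(\chi_\omega R_\omega)(a,b,c)+\delta\psi(\bar x),\qquad f:=\min_{\omega\in\Omega}F_\omega,\tag{5}$$

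with the cardinality constraint $\mathcal X=\{\mathbf x\in[0,1]^d:\sum_j\mathbf x_j\le nk\}$.

**Lemma 8.** *Every $F_\omega$ is $C^\infty$, non-negative and DR-submodular. Moreover, $\mathrm{OPT}\ge1-1/n$.*

**Proof** Smoothness is clear. The derivatives of $a,b,c$ with respect to any coordinate are non-negative and sum to at most $2/k$. Since $A_\omega$ is affine, (4) gives
$$\partial_j\partial_lF_\omega\le\frac{4C_1\eta}{k^2}-\frac{2\delta}{d^2}=0\qquad\text{for all }j,l\in[d].$$

Lemma 7(iii) and (4) give $F_\omega(\mathbf x)\ge\Phi_z(a,b,c)\ge0$. The indicator vector of $(I_a\setminus I_b)\cup I_c$ is feasible and has $(a,b,c)=(1-1/n,0,1)$. By Lemma 6(iii), every piece is at least $1-1/n$ there. ■

Call $\mathbf x$ *balanced* if $|b-a|<\tau$ and $|c-w|<\tau$. Define a reference instance, which does not depend on the hidden subsets, by
$$F^0_\omega(\mathbf x):=A_\omega(a,w)+\delta\psi(\bar x),\qquad f^0:=\min_{\omega\in\Omega}F^0_\omega .$$
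Put $B(\mathbf x)=\bar g(a,w)+\delta\psi(\bar x)$. Applying Lemma 7(i) to the point of $\Omega$ nearest to $(a,w)$ gives

$$f^0(\mathbf x)\le B(\mathbf x)+\tfrac2{81}\delta r_0^2 .\tag{6}$$

**Lemma 9.** *Let $\mathbf x$ be balanced and $\omega\in\Omega$. Either $F_\omega(\mathbf x)=F_\omega^0(\mathbf x)$, or both values exceed $B(\mathbf x)+\delta r_0^2/32$. Consequently, the local minimum oracles of $f$ and $f^0$ agree at $\mathbf x$.*

**Proof** Let $\rho=\|(a,w)-\omega\|$. Suppose first that $\rho\le r_0/4$. Since $\tau\le r_0/4$, we have $r^2\le(1+4+4)r_0^2/16<r_0^2$. Hence $\chi_\omega=0$, and the two values agree.

Suppose next that $\rho>r_0/4$. The value $A_\omega+\chi_\omega R_\omega$ lies between $A_\omega$ and $A_\omega+R_\omega$. By Lemma 7(i) and (ii), both $F_\omega(\mathbf x)$ and $F^0_\omega(\mathbf x)$ are at least
$$B(\mathbf x)+\delta\rho^2-5\tau>B(\mathbf x)+\delta r_0^2/32.$$

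Since $2/81<1/32$, inequality (6) shows that the two instances have the same minimum and the same minimizing indices at $\mathbf x$. The balanced points form a relatively open subset of the cube, so the germs agree as well. ■

### 3.3 Query Complexity

**Theorem 10.** *For every $\epsilon\in(0,1)$ and $\lambda\ge1$, there are integers $n,M$ and constants $c_*,C_*>0$ with the following property. For every positive multiple $d$ of $n(n+1)$, there is a finite family of instances of (1) such that:*

*(i) $N=1$ and $\mathcal X=\{\mathbf x\in[0,1]^d:\sum_j\mathbf x_j\le d/(n+1)\}$. The $M$ pieces take values in $[0,C_*]$, are $C_*/\sqrt d$-Lipschitz and $C_*/d$-smooth, and $\mathrm{OPT}\ge1/2$.*

*(ii) Consider any randomized algorithm that makes at most $K$ calls to the local minimum oracle and returns a point of $\lambda\mathcal X\cap[0,1]^d$. On some instance in the family,*
$$\mathrm P\big(f(\mathbf x_{\rm output})>(\bar\gamma+\epsilon)\,\mathrm{OPT}\big)\le4(K+1)e^{-c_*d}.$$

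**Proof** Take $\delta=\epsilon/8$, $n=\lceil4\lambda/\delta^2\rceil$ and $M=|\Omega|$. The family consists of the instances (5) for all choices of $I_b$ and $I_c$. Each piece is a smooth function of five averages, and this function does not depend on $k$. The averages have gradients of norm at most $k^{-1/2}$. Together with Lemma 8, this proves (i).

Choose $I_b$ and $I_c$ uniformly at random. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), a fixed point is unbalanced with probability at most $4e^{-2k\tau^2}$.

Fix the algorithm's randomness and run it against the oracle of $f^0$. Its queries and its output do not depend on the hidden subsets. They are therefore all balanced except with probability $4(K+1)e^{-2k\tau^2}$. When they are all balanced, Lemma 9 and induction show that the run against $f$ is identical, and that $f(\mathbf x_{\rm output})=f^0(\mathbf x_{\rm output})$.

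Every point of $\lambda\mathcal X\cap[0,1]^d$ has $w\le\lambda/n$, so $\frac2\delta\psi(w)\le\delta$. Hence $B\le\bar\gamma+5\delta$ at the output. By (6) and Lemma 8,
$$f^0(\mathbf x_{\rm output})\le\bar\gamma+6\delta\le(\bar\gamma+\epsilon)(1-\delta)\le(\bar\gamma+\epsilon)\,\mathrm{OPT}.$$
Averaging over the algorithm's randomness, and then fixing suitable hidden subsets, proves (ii) with $c_*=2\tau^2/(n(n+1))$. ■

In this family, $f$, $L_0D$ and $LD^2$ are bounded independently of $d$ when $D=\sqrt d$. Thus (2), with any fixed $\gamma>\bar\gamma$ and a sufficiently small constant additive error, requires $e^{\Omega(d)}$ queries.

**Corollary 11.** *Theorem 10 also holds with the minimum replaced by one non-negative $C^\infty$ up-concave function that satisfies the same value, Lipschitz and smoothness bounds. The oracle may return its value and all its derivatives.*

**Proof** For $\mathbf y\in\mathbb R^\Omega$, let $S(\mathbf y)=\mathbb E\min_\omega(y_\omega+\xi_\omega)$. Here the $\xi_\omega$ are independent and have a $C^\infty$ density supported in $[0,\delta r_0^2/200]$. The function $S$ is smooth, concave and non-decreasing, and it does not depend on $k$. Therefore $\tilde f=S((F_\omega)_\omega)$ is up-concave, is at least $f$, and obeys the required bounds after $C_*$ is increased.

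Since $2/81+1/200<1/32$, Lemma 9 and (6) show that $\tilde f=S((F^0_\omega)_\omega)\le B+\delta$ at all balanced points. The proof of Theorem 10 now applies unchanged. ■

**Remark 12.** *The restriction to the minimum is necessary in Theorem 10.* Put $\alpha_0=2\sqrt3-3$. Aggarwal and Du (2026, Theorem 4.2) give a map $H$ with $\mathbf 0\le H(\mathbf q)\le\mathbf q$ such that every non-negative $C^1$ DR-submodular function $F$ satisfies
$$\alpha_0F(\mathbf y)\le F(H(\mathbf q))+\alpha_0\langle\mathfrak g(F,\mathbf q),\mathbf y-\mathbf q\rangle\qquad(\mathbf q,\mathbf y\in[0,1]^d).$$
The vector $\mathfrak g(F,\mathbf q)$ can be estimated without bias from gradients of $F$.

Take $F$ to be the average of pieces that are minimal at $H(\mathbf q)$, one for each $t$. Then $F\ge f$, with equality at $H(\mathbf q)$, so their projected ascent attains $\alpha_0$ for (1). This procedure queries the selected pieces at points where they need not be minimal.

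## 4. WS-ZOSA: A Warm-started Zeroth-order Method for Robust Maximization

We now show that $\bar\gamma$ cannot be lowered by much. Inequality (7) below is the usual one behind measured continuous greedy. Inequality (8) uses the submodularity of the pieces, but it involves a gradient at only one point. The proof is in Appendix B.

**Lemma 13.** *Let $f$ be as in (1), $z\in(0,1)$ and $s=z/(1-z)^2$. For $\mathbf 0\le\mathbf x\le z\mathbf 1$ and $\mathbf y\in[0,1]^d$,*

$$(1-z)f_u(\mathbf y)\le f_u(\mathbf x)+\langle\nabla f_u(\mathbf x),(\mathbf 1-\mathbf x)\odot\mathbf y\rangle,\tag{7}$$

$$(1-z)f_u(\mathbf y)\le\Big(1+\frac1s\Big)f_u(\mathbf x)+\Big\langle\nabla f_u(\mathbf x),\big(\mathbf 1-(2-z)\mathbf x\big)\odot\mathbf y-\frac{\mathbf x}s\Big\rangle.\tag{8}$$

Fix $z\in(0,1)$ and $T\ge0$, and let $s=z/(1-z)^2$. For $\mathbf q\in[0,1]^d$ and $\theta\in[0,T]$, define
$$\mathbf h_0(\mathbf q)=\frac{s\mathbf q}{\mathbf 1+s(2-z)\mathbf q},\qquad\mathbf h_\theta(\mathbf q)=\mathbf 1-(\mathbf 1-\mathbf h_0(\mathbf q))\odot e^{-\theta\mathbf q}.$$
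The map $\mathbf h_0$ is increasing, and $\mathbf h_0(\mathbf 1)=z\mathbf 1$. Also $\mathbf h_0\le s\mathbf q$ and $\partial_\theta\mathbf h_\theta=(\mathbf 1-\mathbf h_\theta)\odot\mathbf q$. It follows that

$$\mathbf 0\le\mathbf h_\theta(\mathbf q)\le(s+\theta)\mathbf q,\qquad\mathbf h_\theta(\mathbf q)\le\big(1-(1-z)e^{-\theta}\big)\mathbf 1.\tag{9}$$

Let $\Theta$ have an atom of mass $e^{-T}$ at $0$ and density $e^{\theta-T}$ on $(0,T]$. Define weights in $[0,1]^d$ by
$$\mathbf m_0(\mathbf q)=\frac s{1+s}\big(\mathbf 1-(2-z)\mathbf h_0(\mathbf q)\big),\qquad\mathbf m_\theta(\mathbf q)=\mathbf 1-\mathbf h_\theta(\mathbf q)\quad(\theta>0).$$
The auxiliary direction and the ratio are
$$V(\mathbf q):=\mathbb E\big[\mathbf m_\Theta(\mathbf q)\odot\nabla f_u(\mathbf h_\Theta(\mathbf q))\big],\qquad\gamma(z,T):=(1-z)e^{-T}\Big(\frac s{1+s}+T\Big)\le1.$$

**Lemma 14.** *For all $\mathbf q,\mathbf y\in[0,1]^d$,*
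$$f_u(\mathbf h_T(\mathbf q))\ge\gamma(z,T)f_u(\mathbf y)-\langle V(\mathbf q),\mathbf y-\mathbf q\rangle.$$

**Proof** Write $\Delta_\theta=\langle\mathbf m_\theta\odot\nabla f_u(\mathbf h_\theta),\mathbf y-\mathbf q\rangle$. The definition of $\mathbf h_0$ gives $\mathbf h_0/s=(\mathbf 1-(2-z)\mathbf h_0)\odot\mathbf q$. Hence (8) at $\mathbf x=\mathbf h_0$ becomes
$$f_u(\mathbf h_0)\ge\frac s{1+s}(1-z)f_u(\mathbf y)-\Delta_0.$$
For $\theta>0$, apply (7) at $\mathbf h_\theta$ with the coordinate bound in (9). This gives
$$\frac{d}{d\theta}\big(e^\theta f_u(\mathbf h_\theta)\big)\ge(1-z)f_u(\mathbf y)-e^\theta\Delta_\theta.$$
Integrate over $[0,T]$, add the first inequality, and multiply by $e^{-T}$. ■

---

**Algorithm 1** Warm-started Zeroth-order Stochastic Approximation (**WS-ZOSA**)

**Input:** parameters $z,T,u$ and iteration count $J$.

1. Set $\mathbf q_1=\mathbf 0$ and $\alpha=D/(G\sqrt J)$.
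2. For $j=1,\dots,J$:
   - Sample $\theta$ from $\Theta$ and compute $\mathbf d_j=\mathbf m_\theta(\mathbf q_j)\odot\hat{\mathbf g}(\mathbf h_\theta(\mathbf q_j))$ with fresh randomness.
   - Let $\mathbf q_{j+1}$ be the Euclidean projection of $\mathbf q_j+\alpha\mathbf d_j$ onto $\mathcal X$.
3. Return $\mathbf h_T(\mathbf q_j)$ for a uniformly random $j\in[J]$.

---

**Theorem 15.** *Consider (1) under the assumptions of Section 1, and let $\epsilon>0$. Set*
$$u=\min\Big\{\frac14,\frac{\epsilon}{8L_0\sqrt d}\Big\},\qquad J=\Big\lceil\frac{4D^2G^2}{\epsilon^2}\Big\rceil.$$
*Then* **WS-ZOSA** *makes $2J=\mathcal O(1+dL_0^2D^2\epsilon^{-2})$ calls to the minimum oracle. It returns a point of $(s+T)\mathcal X\cap[0,1]^d$ with*
$$\mathbb E[f(\mathbf x_{\rm output})]\ge\gamma(z,T)\,\mathrm{OPT}-\epsilon.$$

**Proof** The location of the output follows from (9) and down-closedness. By Lemma 4, conditionally on the past, $\mathbf d_j$ has mean $V(\mathbf q_j)$ and second moment at most $G^2$. Since projection is non-expansive,
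$$\|\mathbf q_{j+1}-\mathbf x^*\|^2\le\|\mathbf q_j-\mathbf x^*\|^2-2\alpha\langle\mathbf d_j,\mathbf x^*-\mathbf q_j\rangle+\alpha^2\|\mathbf d_j\|^2.$$
Taking expectations and summing, we obtain
$$\frac1J\sum_{j=1}^J\mathbb E\langle V(\mathbf q_j),\mathbf x^*-\mathbf q_j\rangle\le\frac{D^2}{2\alpha J}+\frac{\alpha G^2}2=\frac{DG}{\sqrt J}\le\frac\epsilon2.$$
Lemma 14 now yields $\mathbb E f_u(\mathbf x_{\rm output})\ge\gamma(z,T)f_u(\mathbf x^*)-\epsilon/2$. The result follows because $|f_u-f|\le\epsilon/4$. ■

**Corollary 16.** *Under the conditions of Theorem 15,* **WS-ZOSA** *satisfies (2)*

*(i) with $\gamma=\frac{311}{420}e^{-11/16}>0.3723$ and output in $\mathcal X$;*

*(ii) with $\gamma=\frac23e^{-4/7}>0.3764$ and output in $\frac43\mathcal X\cap[0,1]^d$.*

**Proof** For (i), take $z=1/5$ and $T=11/16$, so that $s=5/16$ and $s+T=1$. For (ii), take $z=1/3$ and $T=4/7$, so that $s=3/4$ and $s+T=37/28<4/3$. ■

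**Remark 17.** The proof of (7) needs only non-negativity and up-concavity. With $z=s=0$ and $T=1$, the bound $f_u(\mathbf 0)\ge0$ replaces (8), and the method reduces to the exponential path of Lu et al. (2026). It then attains the known ratio $1/e$ for every non-negative Lipschitz up-concave objective. By Corollary 11, this ratio is within $0.01$ of optimal.

## 5. Conclusion

Replacing a robust DR-submodular objective by a black-box up-concave function costs nothing in the monotone case. Without monotonicity, over down-closed convex sets, observing only the minimum lowers the best ratio from at least $0.464$ to a value between $0.3723$ and $0.3769$.

We have not determined the exact constant, or whether $1/e$ can be beaten for all up-concave functions. Our construction uses a budget constraint and a very large constant number of pieces. The unconstrained cube and the case of a few pieces remain open.

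## Appendix A. Proof of Lemma 5

**Proof** Put $y=1-z$ and $E(z)=\ell_z(1)-y$. Then $E'(z)=1+yg''(z)$. On $[0,11/27]$,
$$g(z)=z\Big(\frac8{27}+\mu y\Big),\qquad g'(z)+\mu z=\frac8{27}+\mu y,\qquad E(z)=\mu\Big(y-\frac{16}{27}\Big)^2.$$
Thus $E(11/27)=0$. Moreover, $E'=0$ on $[11/27,2/3]$ and $E'=1-3y\ge0$ on $[2/3,1]$. This proves (ii).

In particular, $g(1)=E(1)\ge0$, so $g\ge0$ by concavity. The rest of (i) follows from $2\mu\le-g''\le3$.

On the middle interval, $E=0$ gives $g'=1-g/y$ and $\frac{d}{dz}(g/y)=1/y$. Since $g/y=473/864$ at $z=11/27$,
$$g(z)=y\Big(\frac{473}{864}+\ln\frac{16}{27y}\Big).$$
The derivative vanishes at $y=\bar\gamma\in(1/3,16/27)$, where $g=y$. This proves (iv).

The function $g'(z)-\mu(1-z)$ is decreasing. It equals $8/27$ at $z=0$ and $391/864-1/2<0$ at $z=11/27$. This gives the first two claims of (iii). By the formulas on the first interval, the last claim is equivalent to
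$$\Big(\frac8{27}+\mu y\Big)(1-y+y^2)-y\ge0.$$
Multiply the left side by $864$ and put $v=y-0.7$. The result is exactly
$$729y^3-473y^2-391y+256=0.577+18.43\,v+(547.6+729y)\,v^2.$$
This is positive for $y\ge0$, since $18.43^2<4\cdot0.577\cdot547.6$. ■

## Appendix B. Proof of Lemma 13

**Proof** We first prove both inequalities for a single non-negative $C^1$ DR-submodular function $F$. Let $\kappa\in\{0,(1-z)/z\}$ and put
$$\mathbf a=\mathbf x\odot\mathbf y,\qquad\mathbf b=\mathbf x\odot(\mathbf 1-\mathbf y),\qquad\mathbf p=\mathbf y-\kappa\mathbf a.$$
Since $(1+\kappa)\mathbf x\le\mathbf 1$, we have $\mathbf p\ge\mathbf a$ and $\mathbf p+\mathbf b\ge\mathbf x$. Also $\mathbf p+\mathbf b/z\le\mathbf 1$. Up-concavity and non-negativity therefore give

$$(1-z)F(\mathbf p)\le F(\mathbf p+\mathbf b)\le F(\mathbf x)+\big\langle\nabla F(\mathbf x),(\mathbf 1-(1+\kappa)\mathbf x)\odot\mathbf y\big\rangle.\tag{10}$$

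For $\kappa=0$, this is (7).

Now take $\kappa=(1-z)/z$. Diminishing returns, concavity along the ray through $\mathbf a$, and $F(\mathbf 0)\ge0$ give
$$F(\mathbf y)-F(\mathbf p)\le F((1+\kappa)\mathbf a)-F(\mathbf a)\le\kappa F(\mathbf a)\le\kappa\big(F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf b\rangle\big).$$
The last step is the tangent bound at $\mathbf x$, since $\mathbf a=\mathbf x-\mathbf b\le\mathbf x$. Multiply by $1-z$ and add (10). Because $(1-z)\kappa=1/s$ and $1/z-1/s=2-z$, we obtain (8) for $F$.

It remains to pass to $f_u$. Fix $\mathbf x$. By Rademacher's theorem, for almost every $\mathbf v$ in the unit ball, all $f_t$ are differentiable at the interior point $\iota(\mathbf x)+u\mathbf v$. Choose a minimizing index $i(t)$ there for each $t$. The non-negative difference $f_{i(t),t}-f_t$ vanishes at this point, so its gradient vanishes too.

The function
$$F(\cdot)=\frac1N\sum_{t=1}^Nf_{i(t),t}(\iota(\cdot)+u\mathbf v)$$
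is non-negative, $C^1$ and DR-submodular on the cube. It dominates $f(\iota(\cdot)+u\mathbf v)$ and has the same value and gradient at $\mathbf x$. Hence (7) and (8) hold at $\mathbf x$ for $f(\iota(\cdot)+u\mathbf v)$. Averaging over $\mathbf v$ and using Lemma 4(i) finishes the proof. ■
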